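# How Much Optimism Does Private Thompson Sampling Need? Tight Lower Bounds for Stationary and Shifted Beta Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Hegde [2022] obtain $\epsilon$-differentially private Thompson Sampling by perturbing each empirical mean and moving the Beta posterior to the right by an amount that grows with time. We determine, asymptotically and for Bernoulli rewards, whether this shift is needed and what it costs. Our lower bounds concern algorithms with subpolynomial regret that keep a separate posterior for each arm, concentrating at that arm's mean. Only the sequence of pulled arms has to be private.

First, suppose that an arm's Beta posterior changes only when the arm is pulled. Then, for any privacy mechanism, prior and temperature, the regret divided by $\ln T$ diverges on every instance. If all means are known to lie below $\bar v<1$, we find the exact optimal constant. For means bounded away from $0$ and $\bar v$, it is $\Omega(1/(\epsilon\Delta))$ for an arm with gap $\Delta$, whereas the shift achieves $O(1/\epsilon+1/\Delta)$.

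Second, we find the best constant obtainable from data-independent noise and a data-independent shift that does not decrease with time. It exceeds the unrestricted private optimum on every instance, by a factor that is at most $2$ and equals $2$ on explicit instances. Both losses disappear if the shift is redrawn in every round from an exponential distribution.

## 1 INTRODUCTION

We study stochastic multi-armed bandits under differential privacy. A learner pulls one of $K$ arms per round and tries to collect as much reward as possible. Each reward belongs to a user, so the sequence of pulled arms should reveal little about any single reward.

Hu and Hegde [2022] give two Thompson Sampling algorithms for this problem, DP-TS and Lazy-DP-TS. Both add noise to the empirical mean and then raise it by an optimistic shift. In Lazy-DP-TS the shift in round $t$ is $3\log_2(t)/(\epsilon m)$ for a mean of $m$ observations, and the regret is $\sum_j O(\log T/\min\{\epsilon,\Delta_j\})$. This order is optimal. Azize et al. [2025] later identified the optimal leading constant over all private algorithms.

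The shift changes the character of the algorithm. In ordinary Thompson Sampling, a posterior moves only when new data arrive. A shifted posterior moves in every round, even for an arm that is never pulled. One may ask whether a better noise mechanism, a better prior or a wider posterior would make the shift unnecessary. One may also ask whether a better-tuned shift would reach the optimal constant. The answer to both questions is no.

**Contribution.** The table gives the best possible coefficient of $\ln T$ contributed by a sub-optimal arm $j$, for a fixed instance and fixed $\epsilon$. The first three rows assume the regularity conditions of Definition 3. The functions $\tau$, $s_\epsilon$ and $d_\epsilon$ are defined in Section 3.

| Class of algorithms | Best coefficient | Source |
|---|---|---|
| Stationary Beta posteriors, means in $(0,1)$ | $\infty$ | Theorem 1 |
| Stationary Beta posteriors, means in $(0,\bar v)$, $\bar v<1$ | $\Delta_j/(\tau(\mu_j)\,\mathrm{kl}(\mu_j,\mu_1))$ | Theorems 1 and 5 |
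| Shifted Beta posteriors | $\Delta_j/s_\epsilon(\mu_j,\mu_1)$, as an infimum | Theorems 2 and 5 |
| All consistent private algorithms | $\Delta_j/d_\epsilon(\mu_j,\mu_1)$ | Azize et al. [2025] |

We also prove a lower bound for stationary Gaussian posteriors. We show that Lazy-DP-TS has polynomial regret on some instances once its shift is lowered to $c\ln(t)/(\epsilon m)$ with $c<1$. Finally, we show that a random shift attains the last row exactly.

## 2 PROBLEM DEFINITION AND BACKGROUND

### 2.1 STOCHASTIC MULTI-ARMED BANDITS

There are $K\ge2$ arms. Arm $j$ gives i.i.d. Bernoulli rewards with mean $\mu_j\in(0,1)$. Instances have a unique best arm, labelled $1$ unless stated otherwise, and $\Delta_j=\mu_1-\mu_j$. The algorithm does not know the horizon. It pulls arm $J_t$ in round $t$, and $N_j(t)$ counts the pulls of arm $j$ in the first $t$ rounds. The regret is

$$\mathcal R(T)=\sum_{j\ne1}\Delta_j\,\mathbb E[N_j(T)].$$

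The *stream* of arm $j$ is the sequence $\omega_{j,1},\omega_{j,2},\dots$ of rewards returned by its successive pulls.

### 2.2 DIFFERENTIAL PRIVACY

We use the privacy notion of Hu and Hegde [2022], with $0<\epsilon<\infty$.

**Definition 1.** An algorithm is $\epsilon$-differentially private if, for every $T$, changing the reward vector of one round changes the probability of every event about $(J_1,\dots,J_T)$ by a factor of at most $e^\epsilon$.

**Remark.** Our lower bounds do not require the posteriors themselves to be private. They therefore allow an algorithm to draw part of its privacy from the randomness of posterior sampling, as Hu and Hegde suggest in their conclusion.

### 2.3 RELATED WORK

Mishra and Thakurta [2015] introduced private Thompson Sampling. Shariff and Sheffet [2018] proved that privacy adds $\Omega(K\log T/\epsilon)$ regret, and Sajed and Sheffet [2019] matched this order by elimination. Ou et al. [2024] and Hu et al. [2025] analyze Gaussian Thompson Sampling under Gaussian differential privacy, a weaker notion that our lower bounds do not address.

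The closest work is that of Azize et al. [2025]. They prove that every $\epsilon$-differentially private algorithm with subpolynomial regret on all Bernoulli instances satisfies

$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\ge\sum_{j\neq1}\frac{\Delta_j}{d_\epsilon(\mu_j,\mu_1)}.\tag{1}$$

Their private versions of KL-UCB and IMED come within any factor greater than $1$ of this bound. They also point out that treating privacy noise and sampling error together gives tighter concentration than treating them separately. Theorem 2 shows that, for shifted posteriors, the resulting loss is unavoidable and not a matter of analysis. We use their change of measure (Lemma 8) and their idea of accumulating noisy batch sums.

Without privacy, Honda and Takemura [2014] showed that a posterior with too thin a tail can starve the best arm. Our lower bounds exploit the same failure. Gore and Kalyanakrishnan [2026] study non-private indices that use only an arm's own history. Our upper bounds use a decomposition of Agrawal and Goyal [2017]. The random shift is in the spirit of noise-aware Bayesian inference [Bernstein and Sheldon, 2018].

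## 3 LOWER BOUNDS AND ALGORITHMS

**Notation.** Write $\mathrm{kl}$ for the Bernoulli relative entropy, $\mathrm{kl}_+(x,y)=\mathrm{kl}(x,y)\mathbf 1\{x<y\}$, and $\mathrm{clip}(x)=\max\{0,\min\{x,1\}\}$. For $0\le x<y<1$, let

$$d_\epsilon(x,y)=\min_{z\in[x,y]}\big\{\epsilon(z-x)+\mathrm{kl}(z,y)\big\},\qquad s_\epsilon(x,y)=\min_{z\in[x,y]}\max\big\{\epsilon(z-x),\,\mathrm{kl}(z,y)\big\}.$$

Set $d_\epsilon(x,y)=0$ for $x\ge y$. Given $\bar v<1$, let

$$\tau(x)=\frac{d_\epsilon(x,\bar v)}{\mathrm{kl}(x,\bar v)}\quad\text{for }x<\bar v,\qquad \tau(x)=1\quad\text{for }x\ge\bar v.$$

For $y\in[0,1]$ and $m\ge0$, let $B(y,m)=\mathrm{Beta}(1+my,\,1+m(1-y))$. Every Beta distribution with both parameters at least $1$ has this form.

**Definition 2.** A *Beta sampler* gives each arm $j$ an independent random seed. For $n,t\ge1$, the seed and the first $n$ rewards of arm $j$ determine a distribution

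$$Q_j(n,t)=B\big(y_j(n,t),\,m_j(n)\big),$$

where $y_j(n,t)$ is nondecreasing in $t$. The algorithm first pulls each arm once. In each later round $t$, it draws $\theta_j(t)\sim Q_j(N_j(t-1),t)$ independently for all arms and pulls the arm with the largest draw.

A *Gaussian sampler* is defined in the same way with $Q_j(n,t)=\mathcal N(y_j(n,t),1/m_j(n))$. A sampler is *stationary* if $y_j(n,t)$ does not depend on $t$.

**Definition 3.** A sampler is *regular on $(0,\bar v)$* if it is $\epsilon$-differentially private and has the following two properties.

- *Calibration.* For every arm $j$ and every $\mu\in(0,\bar v)$, on an i.i.d. Bernoulli$(\mu)$ stream, almost surely $\max_{t\le2n}|y_j(n,t)-\mu|\to0$ and $m_j(n)/\ln n\to\infty$ as $n\to\infty$.
- *Consistency.* On every instance with means in $(0,\bar v)$, $\mathcal R(T)=o(T^a)$ for all $a>0$.

Calibration says that the posterior concentrates at the arm's mean. Apart from that, $y_j$ and $m_j$ are arbitrary. They may involve any noise, prior, temperature, batching or forgetting.

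### 3.1 STATIONARY POSTERIORS

**Theorem 1.** *Let $0<\bar v\le1$, and consider a stationary sampler that is regular on $(0,\bar v)$. The following hold on every instance with means in $(0,\bar v)$.*

1. *For a Beta sampler and $\bar v=1$, we have $\mathcal R(T)/\ln T\to\infty$.*
2. *For a Beta sampler and $\bar v<1$,*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\ge\sum_{j\ne1}\frac{\Delta_j}{\tau(\mu_j)\,\mathrm{kl}(\mu_j,\mu_1)}.$$
3. *For a Gaussian sampler,*
$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\ge\sum_{j\ne1}\frac{\bar v-\mu_j}{\epsilon\Delta_j}.$$

**Remark.** (a) The divergence in part 1 may be slow, but part 2 shows a large loss at moderate means. Take $\bar v=3/4$ and all means in $[1/4,1/2]$. Pinsker's inequality gives $\tau(\mu_j)\le2\epsilon$, and $\mathrm{kl}(\mu_j,\mu_1)\le16\Delta_j^2/3$. Each sub-optimal arm then contributes at least $3/(32\epsilon\Delta_j)$, against $O(1/\epsilon+1/\Delta_j)$ for Lazy-DP-TS. So the time-dependent shift turns a multiplicative price of privacy into an additive one.

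(b) The idea of the proof is that a stationary posterior cannot adapt to its competitor. Suppose it becomes narrow enough to wait $T$ rounds behind a slightly better arm. Then it waits a high power of $T$ behind a much better arm. Privacy forces the second wait to occur, with substantial probability, even when the waiting arm is the best one. The full proof is in Appendix B.

### 3.2 SHIFTED POSTERIORS

**Definition 4.** A Beta sampler is a *shift sampler* if there are fixed nonempty sets $A(n)\subseteq\{1,\dots,n\}$ such that

$$m_j(n)=m(n):=|A(n)|,\qquad y_j(n,t)=\mathrm{clip}\left(\frac{\sum_{i\in A(n)}\omega_{j,i}+W_j(n,t)}{m(n)}\right).$$

Here $W_j(n,t)$ is determined by the seed alone and is nondecreasing in $t$.

The variable $W_j$ combines the privacy noise and the optimistic shift, and its distribution is arbitrary. DP-TS is a shift sampler with $A(n)=\{1,\dots,n\}$. Lazy-DP-TS is one with $A(n)$ equal to the last completed batch. In both, $m(n)\ge n/4$ and $W_j(n,t)$ is almost surely polylogarithmic in $n$ for $t\le2n$, so both are calibrated.

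**Theorem 2.** *Every shift sampler that is regular on $(0,1)$ satisfies, on every instance,*

$$\liminf_{T\to\infty}\frac{\mathcal R(T)}{\ln T}\ge\sum_{j\ne1}\frac{\Delta_j}{s_\epsilon(\mu_j,\mu_1)}.$$

*Moreover, $s_\epsilon(x,y)<d_\epsilon(x,y)\le2s_\epsilon(x,y)$ for all $0<x<y<1$. For every $\epsilon$, there are $x$ and $y$ with $d_\epsilon(x,y)=2s_\epsilon(x,y)$.*

**Proposition 3.** *Replace the shift of Lazy-DP-TS by $c\ln(t)/(\epsilon m)$, where $0\le c<1$. For every $\eta>0$, there is an instance on which $\mathcal R(T)\ge T^{1-c-\eta}$ for all large $T$.*

**Remark.** (a) The optimal exponent $d_\epsilon$ adds the evidence against the noise to the evidence against the sampling error. A shift sampler gets only the larger of the two.

(b) When $\epsilon$ is large enough, $d_\epsilon(\mu_j,\mu_1)=\mathrm{kl}(\mu_j,\mu_1)$ and privacy is asymptotically free. Shift samplers still pay for it at every finite $\epsilon$.

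(c) The idea of the proof is that a Beta posterior near $1$ has almost no width, so there the shift alone must cover the noise. This forces a shift of $\ln(t)/(\epsilon m)$. Since the shift ignores the data, it is then applied on every instance. The full proofs are in Appendix C.

### 3.3 MATCHING ALGORITHMS

#### 3.3.1 Algorithm

Divide each arm's stream into batches of sizes $1,2,3,\dots$, and let $n_i=i(i+1)/2$. When a batch is complete, add an independent $\mathrm{Lap}(1/\epsilon)$ variable to its sum. After $i$ batches, let $\tilde x_i$ be the total of the noisy sums divided by $n_i$, and let $x_i=\mathrm{clip}(\tilde x_i)$.

Pull each arm once. In each later round $t$, draw a sample for each arm from its current statistic, using one of the rules below, and pull the arm with the largest sample.

- **(a) Tempering**, for a given $\bar v<1$: draw $\theta\sim B(x_i,\ \tau(x_i)n_i)$.
- **(b) Deterministic shift**, for a given $c>1$: draw $\theta\sim B\big(\mathrm{clip}(\tilde x_i+\frac{c\ln t}{\epsilon n_i}),\ n_i\big)$.
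- **(c) Random shift**: draw a fresh $E\sim\mathrm{Exp}(1)$, and then $\theta\sim B\big(\mathrm{clip}(x_i+\frac{E}{\epsilon n_i}),\ n_i\big)$.

#### 3.3.2 Analysis

**Theorem 4.** *All three algorithms are $\epsilon$-differentially private.*

*Proof.* Fix the pulled arms and the noisy batch sums. Their joint density is a product of sampling factors, which do not involve the raw rewards, and one Laplace density per batch. Changing one reward vector changes at most one batch sum, by at most $1$. The density therefore changes by a factor of at most $e^\epsilon$. Integrate out the noisy sums. ∎

**Theorem 5.** *The quantity $\limsup_{T\to\infty}\mathcal R(T)/\ln T$ is at most*

$$\text{(a) }\sum_{j\ne1}\frac{\Delta_j}{\tau(\mu_j)\,\mathrm{kl}(\mu_j,\mu_1)},\qquad\text{(b) }\sum_{j\ne1}\frac{c\,\Delta_j}{s_\epsilon(\mu_j,\mu_1)},\qquad\text{(c) }\sum_{j\ne1}\frac{\Delta_j}{d_\epsilon(\mu_j,\mu_1)}$$

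*under the respective rules. Bound (a) holds on every instance with means in $(0,\bar v)$. Bounds (b) and (c) hold on every instance.*

**Remark.** Rule (a) is a stationary Beta sampler and rule (b) is a shift sampler. Both are calibrated, by the strong law of large numbers, and hence regular. So Theorem 1(2) is attained, and Theorem 2 is approached as $c\downarrow1$.

Rule (c) attains (1). It never reads $t$, but it samples from a mixture of Beta distributions. Some restriction on the shape of the posterior is therefore necessary in Theorem 1. The proof of Theorem 5 is in Appendix D.

## 4 CONCLUSION

For regular Beta samplers, the time dependence introduced by Hu and Hegde [2022] is necessary for logarithmic regret on all instances. Their form of time dependence, a monotone data-independent shift, loses a factor of up to exactly $2$ however it is tuned. A random shift avoids both obstacles.

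Our results are asymptotic and concern pure differential privacy. The lower bounds do not cover posteriors that share information between arms or whose temperature changes with time. Finite-time versions remain open.

## APPENDIX

Appendix A collects basic facts. Appendix B proves Theorem 1, Appendix C proves Theorem 2 and Proposition 3, and Appendix D proves Theorem 5. For a distribution $Q$, we write $Q[{>}u]$ for its mass above $u$.

## A USEFUL FACTS AND INEQUALITIES

**Fact 1 (Beta tails).** *The distribution $B(y,m)$ is stochastically nondecreasing in $y$. For $0<u<1$,*

$$\frac{1-u}{e(m+1)}\,e^{-m\,\mathrm{kl}_+(y,u)}\le B(y,m)[{>}u]\le e(m+1)\,e^{-m\,\mathrm{kl}_+(y,u)}.$$

*The corresponding bounds for the lower tail follow from the symmetry $\theta\mapsto1-\theta$.*

*Proof.* The case $m=0$ is immediate, so let $m>0$. Monotonicity follows from the monotone likelihood ratio. The density is proportional to $e^{-m\,\mathrm{kl}(y,w)}$.

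Let $\sigma=1/(m+1)$ and $u'=\max\{u,y\}$. The points $w=(1-\sigma)u'+\sigma w_0$ with $w_0\in(u,1)$ fill a subinterval of $(u,1)$ of length $\sigma(1-u)$. They satisfy $\mathrm{kl}(y,w)\le\mathrm{kl}(y,u')-\ln(1-\sigma)$. Since $(1-\sigma)^m\ge1/e$,

$$\frac{1-u}{e(m+1)}\,e^{-m\,\mathrm{kl}_+(y,u)}\le\int_u^1e^{-m\,\mathrm{kl}(y,w)}\,dw\le e^{-m\,\mathrm{kl}_+(y,u)}.$$

The same argument with $u=0$ places the normalizing constant in $[1/(e(m+1)),1]$. ∎

**Fact 2 (tail exponents).** *Let $I(x,u)=\mathrm{kl}(x,u)$ for the Beta family and $I(x,u)=(x-u)^2/2$ for the Gaussian family. Let $x,u\in(0,1)$ be distinct. If $m\to\infty$ and $y\to x$, then the mass on the side of $u$ that does not contain $x$ is $\exp(-m(I(x,u)+o(1)))$.*

This follows from Fact 1 and the standard Gaussian tail bounds.

**Fact 3 (the function $d_\epsilon$).** *For $0\le x<y<1$, the minimum defining $d_\epsilon(x,y)$ is attained at $\max\{x,z_\epsilon(y)\}$, where*

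$$z_\epsilon(y)=\frac{y}{y+(1-y)e^\epsilon}.$$

*On $(x,1)$, the function $d_\epsilon(x,\cdot)$ is strictly increasing and the ratio $d_\epsilon(x,\cdot)/\mathrm{kl}(x,\cdot)$ is nonincreasing. The function $\tau$ is continuous and positive on $[0,1]$, and $\tau(x)\,\mathrm{kl}_+(x,y)\le d_\epsilon(x,y)$ for $y\le\bar v$.*

*Proof.* The function $z\mapsto\epsilon z+\mathrm{kl}(z,y)$ is strictly convex, with derivative zero at $z_\epsilon(y)<y$. This identifies the minimizer. Differentiating in $y$ at the minimizer gives

$$d_\epsilon(x,y)=\int_x^y g(w)\,\frac{w-x}{w(1-w)}\,dw,\qquad g(w)=\min\Big\{1,\frac{w-z_\epsilon(w)}{w-x}\Big\}>0.$$

The same integral with $g\equiv1$ equals $\mathrm{kl}(x,y)$. The function $w-z_\epsilon(w)$ is concave and nonnegative, so $g$ is nonincreasing. The ratio is a weighted average of $g$ over $(x,y)$, and is therefore nonincreasing in $y$. This gives the last inequality. Finally, $\tau=1$ on $[z_\epsilon(\bar v),1]$, so $\tau$ is continuous at $\bar v$. ∎

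**Fact 4 (privacy for streams).** *For an $\epsilon$-differentially private algorithm, changing one entry of one stream changes the probability of any event about $(J_1,\dots,J_T)$ by a factor of at most $e^\epsilon$.*

*Proof.* The probability of a fixed sequence of arms depends only on the rewards revealed along that sequence. The change affects at most one of these rewards, so Definition 1 applies to that sequence. Sum over the sequences in the event. ∎

We also use that the probability of $\{N_j(T)\le n\}$ depends on the stream of arm $j$ only through its first $n$ entries.

## B PROOFS FOR THEOREM 1

We need three lemmas. The first two hold for all Beta and Gaussian samplers, stationary or not. Lemma 6 says that an arm with few pulls must have had a posterior with a thin tail. Lemma 7 is a converse.

**Lemma 6.** *Consider a sampler that is regular on $(0,\bar v)$ and an instance with means in $(0,\bar v)$. Fix $j\ne1$, $u\in(\mu_1,1)$, $\eta\in(0,1)$ and $r>0$, and let $n=\lfloor r\ln T\rfloor$. Call $k\in\{1,\dots,n\}$ a* witness *if*

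$$Q_j(k,\lfloor T/2\rfloor)[{>}u]\le T^{-1+\eta}.$$

*Then $\mathbb P\{N_j(T)\le n\}\le\mathbb P\{\text{a witness exists}\}+o(1)$.*

**Lemma 7.** *Consider a sampler that is calibrated on $(0,\bar v)$, and let $0<u<v<\bar v$. Give every arm other than $j$ i.i.d. Bernoulli$(v)$ rewards. There is $\xi>0$ such that the following holds for all $T,k\ge1$. For any fixed seed and stream of arm $j$ with $Q_j(k,T)[{>}u]\le1/(2T)$,*

$$\mathbb P\{N_j(T)\le k\}\ge\xi.$$

**Lemma 8** (after Azize et al. [2025]). *Consider an $\epsilon$-differentially private algorithm, and fix the means of the arms other than $j$. Let $\mathbb P_x$ be the law when arm $j$ has mean $x$. For $0<x<x'<1$ and $\eta>0$, there is a constant $C$ such that, for all $T,n\ge1$,*

$$\mathbb P_{x'}\{N_j(T)\le n\}\ge e^{-n(d_\epsilon(x,x')+\eta)}\big(\mathbb P_x\{N_j(T)\le n\}-C/n\big).$$

*Proof of Theorem 1.* Write $Q_j(k)$ for the stationary posterior. Fix $j\ne1$, numbers $\mu_1<u<u'<v<v'<\bar v$, and $\eta\in(0,1)$. Let

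$$\Gamma=\frac{I(\mu_j,u')}{I(\mu_j,u)}>1,\qquad b=(1-\eta)(\Gamma-\eta).$$

Fix $r>0$ with $r\,(d_\epsilon(\mu_j,v')+\eta)<b$, and let $n=\lfloor r\ln T\rfloor$. We claim that $\mathbb P\{N_j(T)\le n\}\to0$.

Suppose not. By Lemma 6, there are $\rho>0$ and infinitely many $T$ for which a witness exists with probability at least $\rho$. Each $Q_j(k)[{>}u]$ is positive and does not depend on $T$. So, for each fixed $k_0$, the probability that some $k\le k_0$ is a witness tends to zero. By calibration and Fact 2, almost surely

$$\frac{\ln Q_j(k)[{>}u']}{\ln Q_j(k)[{>}u]}\longrightarrow\Gamma\qquad(k\to\infty).$$

Hence, along these $T$, with probability at least $\rho-o(1)$ some $k\le n$ satisfies

$$Q_j(k)[{>}u']\le T^{-b}\le\frac1{2T'},\qquad\text{where }T'=\lfloor T^b/2\rfloor.$$

This event depends only on the seed and stream of arm $j$.

Now give all the other arms mean $v$. Lemma 7, with threshold $u'$ and horizon $T'$, gives

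$$\mathbb P_{\mu_j}\{N_j(T')\le n\}\ge\xi(\rho-o(1)).$$

Next raise the mean of arm $j$ to $v'$, which makes it the unique best arm. By Lemma 8, the regret on this fixed instance at horizon $T'$ is at least

$$(v'-v)(T'-n)\,e^{-n(d_\epsilon(\mu_j,v')+\eta)}\,(\xi\rho-o(1))=T^{\,b-r(d_\epsilon(\mu_j,v')+\eta)+o(1)}.$$

This is a positive power of $T'$, which contradicts consistency. The claim follows, and so $\liminf\mathbb E[N_j(T)]/\ln T\ge r$.

Let $\eta\downarrow0$ and $u\downarrow\mu_1$, and let $u',v,v'$ tend to any $w\in(\mu_1,\bar v)$. We obtain

$$\liminf_{T\to\infty}\frac{\mathbb E[N_j(T)]}{\ln T}\ge\frac{I(\mu_j,w)}{I(\mu_j,\mu_1)\,d_\epsilon(\mu_j,w)}.$$

Finally let $w\uparrow\bar v$. For the Beta family with $\bar v<1$, this gives part 2. For $\bar v=1$, we have $\mathrm{kl}(\mu_j,w)\to\infty$ while $d_\epsilon(\mu_j,w)\le\epsilon$, which gives part 1. For the Gaussian family, the bound $d_\epsilon(\mu_j,w)\le\epsilon(w-\mu_j)$ gives part 3. ∎

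*Proof of Lemma 6.* Call a round $t\in(T/2,T]$ *open* if $\theta_l(t)\le u$ for all $l\ne j$. If a round in this range is not open, then $J_t\ne1$ or $\theta_1(t)>u$.

By consistency, $\mathbb E[T-N_1(T)]=o(T)$. So, with probability $1-o(1)$, we have $N_1(t-1)\ge t/2$ for all $t\in(T/2,T]$. Calibration, Fact 2 and bounded convergence then give $\mathbb P\{\theta_1(t)>u\}\to0$, uniformly over these $t$. The expected number of rounds in $(T/2,T]$ that are not open is thus $o(T)$. By Markov's inequality, there are at least $T/4$ open rounds with probability $1-o(1)$.

Let $M$ count the open rounds with $N_j(t-1)\le n$. Condition on all seeds and streams, and suppose that there is no witness. The posteriors are stochastically nondecreasing in $t$. So, in each round counted by $M$, given the past and the other arms' draws, we have $\theta_j(t)>u$ with probability at least $T^{-1+\eta}$. In that case arm $j$ is pulled. At most $n$ such pulls can occur, so

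$$\mathbb E[M\,\mathbf 1\{\text{no witness}\}]\le nT^{1-\eta}.$$

If $N_j(T)\le n$, then $M$ counts every open round. Therefore

$$\mathbb P\{N_j(T)\le n,\ \text{no witness}\}\le o(1)+4nT^{-\eta}=o(1).\qquad∎$$

*Proof of Lemma 7.* Condition also on the seeds and streams of the other arms. For integers $h\ge K-1$, let

$$q(h)=\inf\big\{Q_l(n,1)[{>}u]\ :\ l\ne j,\ n\ge h/(K-1)\big\}.$$

Every mass in this set is positive. By calibration and Fact 2, almost surely $1-Q_l(n,1)[{>}u]\le n^{-2}$ for all large $n$. Hence $q(h)>0$ and $1-q(h)=O(h^{-2})$. It follows that $\Pi:=\prod_{h\ge K-1}q(h)>0$ almost surely.

Consider a sampling round $t\le T$ in which arm $j$ has $k$ pulls and the other arms have $h$ pulls in total. One of the other arms has at least $h/(K-1)$ pulls. By monotonicity in $t$, its draw exceeds $u$ with probability at least $q(h)$. Independently, $\theta_j(t)\le u$ with probability at least $1-1/(2T)$. If both happen, arm $j$ is not pulled and $h$ increases by one.

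The probability that arm $j$ receives no further pull by round $T$ is therefore at least $\Pi\,(1-1/(2T))^T\ge\Pi/2$. Take $\xi=\mathbb E[\Pi]/2$. ∎

*Proof of Lemma 8.* Let $f(\omega)$ be the probability of $\{N_j(T)\le n\}$ when the first $n$ rewards of arm $j$ are $\omega$. Let $z$ attain the minimum in $d_\epsilon(x,x')$. Take i.i.d. pairs $\omega_i\le\omega_i'$ with $\omega_i\sim\mathrm{Bernoulli}(x)$ and $\omega_i'\sim\mathrm{Bernoulli}(z)$. With $p_z$ denoting the Bernoulli$(z)$ mass function, put

$$L=\sum_{i=1}^n\Big[\epsilon(\omega_i'-\omega_i)+\ln\frac{p_z(\omega_i')}{p_{x'}(\omega_i')}\Big].$$

A change of measure followed by Fact 4 gives

$$\mathbb P_{x'}\{N_j(T)\le n\}=\mathbb E\Big[f(\omega')\prod_i\frac{p_{x'}(\omega_i')}{p_z(\omega_i')}\Big]\ge\mathbb E\big[f(\omega)e^{-L}\big].$$

The summands of $L$ are i.i.d. and bounded, with mean $d_\epsilon(x,x')$. By Chebyshev's inequality, $L\le n(d_\epsilon(x,x')+\eta)$ outside an event of probability at most $C/n$. Since $0\le f\le1$, the lemma follows. ∎

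## C PROOFS FOR THEOREM 2 AND PROPOSITION 3

The key lemma says that a shift which is too small, even with small probability, causes polynomial regret on an instance with means near $1$.

**Lemma 9.** *Consider a shift sampler that is $\epsilon$-differentially private and calibrated on $(0,1)$. Fix an arm $j$, a number $c\in[0,1)$, and $a,C,\kappa,\eta>0$. There is an instance on which $\mathcal R(T)\ge T^{1-c-\eta}$ for every sufficiently large $T$ that satisfies the following condition: some $k\le C\ln T$ has $m(k)\ge a\ln T$ and*

$$\mathbb P\Big\{W_j(k,T)\le\min\big\{c\ln(T)/\epsilon,\ (1-\kappa)m(k)\big\}\Big\}\ge(\ln T)^{-2}.\tag{2}$$

*Proof of Theorem 2.* We first compare $s_\epsilon$ and $d_\epsilon$. On $[x,y]$, the function $\epsilon(z-x)$ increases from zero and $\mathrm{kl}(z,y)$ decreases to zero. They cross at a unique point $z^*\in(x,y)$, where both equal $s_\epsilon(x,y)$. Their sum equals $2s_\epsilon(x,y)$ at $z^*$ and exceeds $s_\epsilon(x,y)$ everywhere. Hence $s_\epsilon<d_\epsilon\le2s_\epsilon$.

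For the equality case, take any $y\in(0,1)$ with $y+(1-y)e^\epsilon<2$. Put

$$z=z_\epsilon(y)>y/2,\qquad x=z-\mathrm{kl}(z,y)/\epsilon.$$

Since $z$ minimizes $\epsilon z+\mathrm{kl}(z,y)$, we have $\mathrm{kl}(z,y)\le\epsilon(y-z)$. Thus $x\ge2z-y>0$. Now $z$ is both the crossing point and the minimizer of the sum, so $d_\epsilon(x,y)=2s_\epsilon(x,y)$.

We turn to the lower bound. Fix $j\ne1$, let $s=s_\epsilon(\mu_j,\mu_1)$, and let $z^*=\mu_j+s/\epsilon$, so that $\mathrm{kl}(z^*,\mu_1)=s$. Fix $0<r<1/s$ and let $n=\lfloor r\ln T\rfloor$. Choose $u\in(\mu_1,1)$, $\eta\in(0,1/2)$ and $\delta\in(0,\mu_j)$ such that

$$r\,\mathrm{kl}(z^*,u)<1-2\eta,\qquad c_0:=r(s+\epsilon\delta)<1.$$

It suffices to show that $\mathbb P\{N_j(T)\le n\}\to0$. Suppose not. By Lemma 6, there are $\rho>0$ and infinitely many $T$ for which a witness exists with probability at least $\rho$.

Let $k$ be a witness, and write $T_0=\lfloor T/2\rfloor$, $m=m(k)$ and $y=y_j(k,T_0)$. We have $m\le r\ln T$. For large $T$, the lower bound in Fact 1 gives

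$$m\,\mathrm{kl}_+(y,u)\ge(1-2\eta)\ln T.$$

This has two consequences. First, $m\ge a\ln T$ with $a=(1-2\eta)/\mathrm{kl}(0,u)$. Second, $\mathrm{kl}_+(y,u)>\mathrm{kl}(z^*,u)$, so $y<z^*$. Since $z^*<1$, the value before clipping is also below $z^*$.

Apply Hoeffding's inequality to each $k\le n$ with $m(k)\ge a\ln T$. With probability at least $1-nT^{-2a\delta^2}=1-o(1)$, the empirical mean over every such $A(k)$ is at least $\mu_j-\delta$. On this event, a witness satisfies

$$W_j(k,T_0)\le m\,(z^*-\mu_j+\delta)\le\min\big\{c_0\ln(T)/\epsilon,\ z^*m\big\}.$$

By the pigeonhole principle, for infinitely many $T$ there is a deterministic $k\le n$ with $m(k)\ge a\ln T$ for which this inequality has probability at least $\rho/(2n)$.

Fix $c\in(c_0,1)$. For large $T$, condition (2) then holds at horizon $T_0$, with $\kappa=1-z^*$ and $C=2r$. Lemma 9 gives an instance with regret at least $T_0^{(1-c)/2}$ for infinitely many $T_0$. This contradicts consistency. ∎

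*Proof of Proposition 3.* The modified algorithm is still a calibrated shift sampler. It is still private, because the shift is post-processing. For large $T$, choose a power of two $m$ between $2\ln(T)/\epsilon$ and $4\ln(T)/\epsilon$. The batch of size $m$ is completed at pull $k=2m-1$.

The variable $W_j(k,T)$ is a centered Laplace variable plus $c\ln(T)/\epsilon$. With probability $1/2$, it is at most $c\ln(T)/\epsilon\le m/2$. Apply Lemma 9 with $a=2/\epsilon$, $C=8/\epsilon$ and $\kappa=1/2$. ∎

*Proof of Lemma 9.* Let $\gamma=\eta/3$ and

$$y_0=\max\{1/2,\ 1-\kappa,\ 1-\gamma/(\epsilon C)\}<1.$$

Choose $y_0<u<v<v'<1$ with $a\,\mathrm{kl}(y_0,u)\ge2$ and $C\ln(1/v')\le\gamma$. The instance gives mean $v'$ to arm $j$ and mean $v$ to every other arm.

Let $T$ and $k$ be as in the statement. Put $m=m(k)$ and

$$h=\min\big\{m,\ \lceil(c+\gamma)\ln(T)/\epsilon\rceil\big\}.$$

Let $\omega\in\{0,1\}^k$ have $h$ zeros, all inside $A(k)$, and ones elsewhere. Give arm $j$ these first $k$ rewards. The variable $W_j$ does not depend on the rewards, so the event in (2) keeps its probability. On that event, consider two cases.

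- If $h=m$, the center before clipping is $W_j(k,T)/m\le1-\kappa$.
- Otherwise, it is at most $1-\gamma\ln(T)/(\epsilon m)\le1-\gamma/(\epsilon C)$.

In both cases $y_j(k,T)\le y_0$. For large $T$, Fact 1 gives

$$Q_j(k,T)[{>}u]\le e(m+1)T^{-2}\le\frac1{2T}.$$

Let $f(\omega)$ be the probability of $\{N_j(T)\le k\}$ given these first $k$ rewards. Lemma 7 gives $f(\omega)\ge\xi(\ln T)^{-2}$. Changing the $h$ zeros to ones and using Fact 4,

$$f(1,\dots,1)\ge e^{-\epsilon h}f(\omega)\ge e^{-\epsilon}\,T^{-c-\gamma}\,\xi(\ln T)^{-2}.$$

Under mean $v'$, the first $k$ rewards are all ones with probability $(v')^k\ge T^{-\gamma}$. Therefore, for large $T$,

$$\mathcal R(T)\ge(v'-v)(T-k)\,e^{-\epsilon}\,\xi\,(\ln T)^{-2}\,T^{-c-2\gamma}\ge T^{1-c-\eta}.\qquad∎$$

## D PROOFS FOR THEOREM 5

We need a concentration bound for the noisy mean and a bound on how often all the draws are low.

**Lemma 10** (cf. Azize et al. [2025]). *For an arm with mean $\mu$ and a fixed $x\in[0,\mu)$,*

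$$\mathbb P\{\tilde x_i\le x\}\le\exp\big(-n_i(d_\epsilon(x,\mu)-o(1))\big)\qquad(i\to\infty).$$

*For each $\delta>0$, the probability $\mathbb P\{|\tilde x_i-\mu|>\delta\}$ decays exponentially in $n_i$.*

**Lemma 11.** *Under the assumptions of Theorem 5, for each of the three rules and each $y\in(0,\mu_1)$,*

$$\sum_{t>K}\mathbb P\Big\{\max_l\theta_l(t)\le y\Big\}<\infty.$$

*Proof of Theorem 5.* Fix $j\ne1$ and $y\in(\mu_j,\mu_1)$. By Lemma 11,

$$\mathbb E[N_j(T)]\le O(1)+\mathbb E\big[\#\{t\le T:\ J_t=j,\ \theta_j(t)>y\}\big].$$

Fix $r>0$ and a small $\delta>0$, and let $i$ be the number of completed batches of arm $j$. Split the pulls in the last term into three groups.

1. Pulls made while $n_i<r\ln T$. There are at most $(1+o(1))\,r\ln T$ of them.
2. Pulls made while $|\tilde x_i-\mu_j|>\delta$. Their expected number is at most $\sum_i(i+1)\,\mathbb P\{|\tilde x_i-\mu_j|>\delta\}$, which is finite by Lemma 10.
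3. The remaining pulls, for which $n_i\ge r\ln T$ and $|\tilde x_i-\mu_j|\le\delta$.

We show that, in a round satisfying the conditions of the third group, the conditional probability of $\theta_j(t)>y$ is at most $1/T$ for large $T$. That group then contributes at most $1$.

*Rule (a).* By Fact 1, the probability is at most $e(n_i+1)\exp(-n_i\,\tau(x_i)\,\mathrm{kl}_+(x_i,y))$. By continuity, this suffices whenever $r\,\tau(\mu_j)\,\mathrm{kl}(\mu_j,\mu_1)>1$, if $\delta$ is small and $y$ is close to $\mu_1$.

*Rule (b).* Let $s=s_\epsilon(\mu_j,\mu_1)$, $z^*=\mu_j+s/\epsilon$ and $r>c/s$. For small $\delta$, the center is at most $\mu_j+\delta+c/(\epsilon r)\le z^*$. The probability is then at most $e(n_i+1)\exp(-n_i\,\mathrm{kl}_+(z^*,y))$. This suffices for $y$ close to $\mu_1$, because $r\,\mathrm{kl}(z^*,\mu_1)=rs>1$.

*Rule (c).* For $w\ge0$ and $\gamma\in(0,1)$, the definition of $d_\epsilon$ gives

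$$\mathrm{kl}_+(\mathrm{clip}(x+w),y)\ge(1-\gamma)\big(d_\epsilon(x,y)-\epsilon w\big).$$

Take $w=E/(\epsilon n_i)$ and use $\mathbb E[e^{(1-\gamma)E}]=1/\gamma$. By Fact 1, the probability is at most

$$\gamma^{-1}e(n_i+1)\exp\big(-n_i(1-\gamma)\,d_\epsilon(x_i,y)\big).$$

This suffices whenever $r\,d_\epsilon(\mu_j,\mu_1)>1$, if $\gamma$ and $\delta$ are small and $y$ is close to $\mu_1$.

In each case, $\limsup\mathbb E[N_j(T)]/\ln T\le r$. Let $r$ decrease to its threshold, multiply by $\Delta_j$, and sum over $j$. ∎

*Proof of Lemma 10.* For $0\le\lambda<\epsilon$, a Chernoff bound gives

$$\mathbb P\{\tilde x_i\le x\}\le e^{-n_i\phi(\lambda)}\,(1-\lambda^2/\epsilon^2)^{-i},\qquad\phi(\lambda)=-\lambda x-\ln(1-\mu+\mu e^{-\lambda}).$$

The second factor is $e^{o(n_i)}$. With $z_\lambda=\mu/(\mu+(1-\mu)e^\lambda)$, direct substitution shows that

$$\phi(\lambda)=\lambda(z_\lambda-x)+\mathrm{kl}(z_\lambda,\mu).$$

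If $x\le z_\epsilon(\mu)$, let $\lambda\uparrow\epsilon$. Otherwise choose $\lambda<\epsilon$ with $z_\lambda=x$. By Fact 3, both choices give the exponent $d_\epsilon(x,\mu)$. The upper tail follows by exchanging zeros and ones. ∎

*Proof of Lemma 11.* Condition on all streams and Laplace variables. Let $p_t$ be the probability, given the past, that $\theta_1(t)>y$. As in Agrawal and Goyal [2017], independence of the draws gives

$$\mathbb P\Big\{\max_l\theta_l(t)\le y\ \Big|\ \text{past}\Big\}\le\frac{1-p_t}{p_t}\,\mathbb P\{J_t=1\mid\text{past}\}.$$

We will define events $F_t$ and variables $\pi_i$, determined by the stream and noise of arm $1$. They will satisfy $p_t\ge\pi_i$ whenever arm $1$ has $i$ completed batches and $F_t$ does not occur. Arm $1$ is pulled at most $i+1$ times while it has $i$ completed batches. So the sum in the lemma is at most

$$\sum_t\mathbb P\{F_t\}+\sum_i(i+1)\,\mathbb E\Big[\frac{1-\pi_i}{\pi_i}\Big].\tag{3}$$

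Fix $y'\in(y,\mu_1)$. For each rule, we give variables $V_i\in[0,1]$ and continuous functions $G<H$ on $[0,y']$ with the following properties.

- (i) If $V_i\le y'$, then $\pi_i\ge\exp(-n_i(G(V_i)+o(1)))$, uniformly in $V_i$.
- (ii) If $V_i>y'$, then $1-\pi_i$ is exponentially small in $n_i$, uniformly in $V_i$.
- (iii) For each $x\in[0,y']$, $\mathbb P\{V_i\le x\}\le\exp(-n_i(H(x)-o(1)))$.

*Rules (a) and (c).* Let $F_t$ be empty, let $V_i=x_i$, and let $\pi_i$ be the probability that the draw exceeds $y$. Take $G(x)=d_\epsilon(x,y)$ and $H(x)=d_\epsilon(x,\mu_1)$. Fact 3 gives $G<H$, and Lemma 10 gives (iii). Fact 1 gives (ii), since $\tau$ is bounded below and the random shift is nonnegative.

For rule (a), property (i) follows from Facts 1 and 3, as $y<\bar v$. For rule (c), let $z$ attain the minimum in $d_\epsilon(x_i,y)$, with $z=x_i$ if $x_i\ge y$. The random shift is at least $z-x_i$ with probability $e^{-n_i\epsilon(z-x_i)}$. Fact 1 then gives (i).

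*Rule (b).* Choose $\delta\in(0,\mu_1-y')$ so small that

$$G(x):=\mathrm{kl}_+(x,y)<H(x):=\mathrm{kl}(x+\delta,\mu_1)\qquad\text{for all }x\in[0,y'].$$

This is possible by uniform continuity, because the inequality is strict at $\delta=0$. Let $Z_1,Z_2,\dots$ be the Laplace variables of arm $1$, and let

$$F_t=\big\{Z_1+\dots+Z_i<-c\ln(t)/\epsilon-\delta n_i\ \text{ for some }i\big\}.$$

For $\lambda\in(\epsilon/c,\epsilon)$, a Chernoff bound gives

$$\mathbb P\{F_t\}\le t^{-c\lambda/\epsilon}\sum_ie^{-\lambda\delta n_i}(1-\lambda^2/\epsilon^2)^{-i}.$$

The sum over $i$ is finite and $c\lambda/\epsilon>1$, so $\sum_t\mathbb P\{F_t\}<\infty$.

Let $\hat\mu_i$ be the noiseless mean of the first $n_i$ rewards, and let $V_i=\mathrm{clip}(\hat\mu_i-\delta)$. Outside $F_t$, the center of the posterior is at least $V_i$. So we may take $\pi_i=B(V_i,n_i)[{>}y]$. Fact 1 gives (i) and (ii), and the Chernoff–Hoeffding bound gives (iii).

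*Bounding (3).* Since $G<H$ on a compact interval, there are $\gamma>0$ and a finite partition of $[0,y']$ into intervals with the following property: on each interval, $G\le H(x)-\gamma$, where $x$ is the right endpoint.

By (i) and (iii), each interval contributes at most $e^{-n_i(\gamma-o(1))}$ to $\mathbb E[(1-\pi_i)/\pi_i]$. By (ii), the contribution of $\{V_i>y'\}$ is also exponentially small in $n_i$. For each fixed $i$, Fact 1 bounds $\pi_i$ below by a positive constant, so every term is finite. Hence (3) is finite. ∎
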